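\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact Moving-Average Thresholds for the Convergence\\ of JEPA Self-Distillation and PEIRA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-contrastive self-supervised methods are commonly trained with exponential moving averages (EMA): BYOL and I-JEPA average the teacher, and PEIRA averages the feature covariances. Arbel, Terver and Ponce proved that, with an optimal ridge predictor, self-distillation and PEIRA converge to nonlinear canonical correlation subspaces. Their theorems assume no averaging and distinct canonical correlations. We remove both restrictions and find the exact averaging rates for which the conclusions survive. In feature dimension at least two, self-distillation with teacher rate $\beta$ converges for all data, regularization levels and initializations if and only if $\beta\ge1$. Its stable equilibria are the same at every rate. For each data distribution, PEIRA with regularization $\lambda$ and covariance rate $\eta$ converges from all initializations if and only if $\eta>1/\lambda-\lambda$. Above this threshold it generically reaches a global minimizer. Below it, sufficiently wide encoders generically do not converge to the optimal value.
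\end{abstract}

\section{Introduction}

\emph{Non-contrastive} self-supervised learning trains encoders so that the features of one view of the data predict those of another. In many such methods the encoder is updated against a moving average of its own past. BYOL \citep{grill} and the joint-embedding predictive architecture I-JEPA \citep{assran} average a \emph{teacher} network. The algorithm for PEIRA \citep{arbel} averages the covariance matrices that define its predictor. Averaging introduces a delay, and a delay can make a convergent system oscillate.

Our starting point is the theory of \citet[Propositions 4.1--4.4]{arbel}, for square-integrable encoders and an optimal regularized linear predictor. They show that stop-gradient self-distillation and the gradient flow of PEIRA converge from any initialization to subspaces given by nonlinear canonical correlation analysis (CCA), and they classify the stable limits. Neither flow contains a moving average, and the canonical correlations must be distinct. They conjecture that their techniques extend to an EMA teacher (footnote in their Section 4.1) and that their stability conclusions hold for repeated correlations (their Appendix B.6). They also leave open the effect of averaging in their own algorithm.

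This paper answers these three questions, in the same continuous-time population model. Our contributions are as follows.

1. We prove that self-distillation converges globally for every teacher rate $\beta\ge1$ {\bf (Proposition~\ref{p:sdconv})}. The constant $1$ is optimal: for every $\beta<1$ there are periodic orbits, even with distinct correlations {\bf (Proposition~\ref{p:sdcycle})}.

2. We prove that PEIRA with averaged covariances converges globally exactly when the rate exceeds $1/\lambda-\lambda$ {\bf (Proposition~\ref{p:pconv})}. This threshold is the same for every data distribution and every feature dimension $k\ge2$.

3. We determine the stability of equilibria with arbitrary multiplicities, and deduce what happens from a generic initial state {\bf (Propositions~\ref{p:sdstab} and~\ref{p:pstab})}. A slow teacher never destabilizes an equilibrium, whereas slow covariances can destabilize all of them.

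The four propositions of \citet{arbel} are the case of infinite rates and distinct correlations.

\section{Related work}

\textbf{Dynamics of self-distillation.}
\citet{tian} study linear networks and model the EMA teacher as a multiple of the student. \citet{tang} use an optimal predictor with a stop-gradient, and \citet{dai} analyze exact updates in $L^2$ under an eigengap. \citet{ponce} observe that stop-gradient and EMA dynamics have the same equilibria, and study their local stability for linear encoders. \citet{costa} linearize at the collapsed state with a given predictor, and find that for decoupled real modes the teacher rate does not decide stability. Proposition~\ref{p:sdstab} is an analogue at every equilibrium, with an optimal predictor. None of these works proves global convergence with an EMA teacher.

\textbf{Learning with running statistics.}
Tracking an inner function by a moving average is standard in compositional optimization \citep{wang,ghadimi}, where it yields stationarity guarantees under sufficient conditions on the step sizes. For a Hebbian network with a related ratio-trace objective, \citet{pehlevan} show that linear stability depends on a ratio of learning rates, and \citet{lipshutz} prove almost global convergence at one value of that ratio.

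\textbf{Tools from dynamical systems.}
We take from \citet{arbel} the operator formalism, the function $\cL$ below, and the use of the {\L}ojasiewicz--Simon inequality. Our functional for PEIRA resembles the classical energies for equations with memory \citep{levin,dafermos}. Adding a small term to an energy so that the {\L}ojasiewicz argument applies follows \citet{haraux}; see \citet{zacher} for equations with memory. The stability proofs use the Kelvin--Tait--Chetaev argument for damped linear systems, and the genericity proofs follow \citet{lee} and \citet{panageas}.

\section{From Instantaneous to Averaged Dynamics}

Let $(x,y)$ be a pair of views with law $\mathbb P$ on $\R^{d_1}\times\R^{d_2}$. On $\mathcal H=L^2(\mathbb P_X)\times L^2(\mathbb P_Y)$ define
\[
A(u,v)=\big(\E[v(y)\mid x],\ \E[u(x)\mid y]\big).
\]
This operator is a self-adjoint contraction, and the constants $\zeta^\pm=(1,\pm1)/\sqrt2$ are eigenvectors with eigenvalues $\pm1$. A pair $W=(U,V)$ of square-integrable $\R^k$-valued encoders has $k$ rows in $\mathcal H$, so we regard it as an operator from $\mathcal H$ to $\R^k$. Norms and inner products of operators are Hilbert--Schmidt. The signal and noise matrices are
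\[
\Sigma=WAW^\top=\E[UV^\top+VU^\top],\qquad N=WW^\top=\E[UU^\top+VV^\top].
\]
\emph{Throughout, we assume that $A$ is compact and $0<\lambda<1$.} Compactness follows from the density-ratio assumption of \citet[Proposition A.1]{arbel}. We write $Q=(N+\lambda I)^{-1}$.

\textbf{Self-distillation with an averaged teacher.}
Given a teacher $Z=(\bar U,\bar V)$, the student $W$ and the $k\times k$ predictor $P$ incur the loss
\[
\tfrac12\E\|PU(x)-\bar V(y)\|^2+\tfrac12\E\|PV(y)-\bar U(x)\|^2+\tfrac\lambda2\big(\|W\|^2+\|P\|^2\big).
\]
The predictor is kept optimal, the student follows the negative gradient, and the teacher tracks the student at rate $\beta>0$:
\begin{equation}\label{e:sd}
P=ZAW^\top Q,\qquad \dot W=P^\top ZA-(P^\top P+\lambda I)W,\qquad \dot Z=\beta(W-Z).
\end{equation}
By $\beta=\infty$ we mean the stop-gradient flow, in which $Z=W$.

\textbf{PEIRA with averaged covariances.}
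The PEIRA objective is $\cE(W)=\phi(T(W))$, where
\[
T(W)=(\Sigma,N),\qquad \phi(\Sigma,N)=-\tfrac12\Tr\big(\Sigma(N+\lambda I)^{-1}\big)+\tfrac\lambda2\Tr N .
\]
Algorithm 1 of \citet{arbel} stores symmetric estimates $\hat T=(\hat\Sigma,\hat N)$ and descends an auxiliary loss in which they are frozen. With $\hat Q=(\hat N+\lambda I)^{-1}$, that loss is
\begin{equation}\label{e:aux}
X\mapsto\langle\nabla\phi(\hat T),T(X)\rangle=\tfrac12\langle X,\sG_{\hat T}X\rangle,\qquad
\sG_{\hat T}X=(\hat Q\hat\Sigma\hat Q+\lambda I)X-\hat QXA .
\end{equation}
The continuous-time population form of the algorithm is therefore
\begin{equation}\label{e:peira}
\dot W=-\sG_{\hat T}W,\qquad \dot{\hat T}=\eta\,\big(T(W)-\hat T\big).
\end{equation}
By $\eta=\infty$ we mean $\hat T=T(W)$, which gives the gradient flow of $\cE$. We only consider \emph{admissible} initial states, those with $-\hat N\preceq\hat\Sigma\preceq\hat N$. These inequalities define a convex cone with nonempty interior. It contains $0$, every $T(W)$ and every mini-batch estimate, and \eqref{e:peira} preserves it.

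In both systems, the rate corresponds to the per-step weight of the moving average divided by the step size of the encoder.

\section{Convergence and stability of the averaged dynamics}

The nonzero eigenvalues of $A$ are $\pm c_i$, where $1=c_1\ge c_2\ge\cdots$ are the nonlinear canonical correlations, counted with multiplicity. The eigenvectors are $(\psi_i,\pm\xi_i)/\sqrt2$, where $\psi_i,\xi_i$ are canonical directions. All equilibria will have the following form.

\begin{definition}[Canonical encoders]
An encoder is \emph{canonical} if
\[
W=\sum_{i\in J}\sqrt{m_i}\;q_i\zeta_i^\top
\]
for some orthonormal eigenbasis $(\zeta_j)$ of $A$ with eigenvalues $(s_j)$, a set $J$ of at most $k$ indices, weights $m_i>0$ and orthonormal vectors $q_i\in\R^k$.
\end{definition}

As in \citet{arbel}, an equilibrium is \emph{unstable} if the linearized system has an eigenvalue with positive real part, and \emph{stable} otherwise. A set is \emph{thin} if it lies in a countable union of $C^1$ hypersurfaces. A property holds \emph{generically} if it holds outside a thin set of initial states. Thin sets are null for every nondegenerate Gaussian measure, also in infinite dimension (Appendix~\ref{a:tools}).

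\subsection{The threshold for the self-distillation teacher}

The stop-gradient flow decreases $\cL(W)=\frac13\Tr\big((N+\lambda I)^3\big)-\frac12\Tr(\Sigma^2)$ \citep{arbel}. To account for the lag of the teacher, we add a multiple of
\[
\cS(W,Z)=\|W^\top(W-Z)\|^2+\tfrac12\|WW^\top-ZZ^\top\|^2+\tfrac{3\lambda}2\|W-Z\|^2 .
\]

\begin{proposition}[Convergence]\label{p:sdconv}
Let $1\le\beta\le\infty$. Every solution of \eqref{e:sd} satisfies
\begin{equation}\label{e:sdlyap}
\frac{d}{dt}\Big[\cL(W)+\frac1\beta\cS(W,Z)\Big]\le-\frac\lambda2\|\dot W\|^2-\frac{3\lambda}8\|W-Z\|^2
\end{equation}
and converges in norm to an equilibrium. For every $\beta>0$, the equilibria are the pairs $(W,W)$ with $W$ canonical and
\begin{equation}\label{e:sdfilter}
s_i^2\ge4\lambda,\qquad \sqrt{m_i}=\tfrac12\Big(|s_i|\pm\sqrt{s_i^2-4\lambda}\Big)\qquad(i\in J).
\end{equation}
\end{proposition}

The next result identifies the limits that one can expect to observe.

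\begin{proposition}[Stability]\label{p:sdstab}
Let $0<\beta\le\infty$. An equilibrium of \eqref{e:sd} is stable if and only if
\begin{enumerate}
\item[(i)] every $\sqrt{m_i}$ is given by the plus sign in \eqref{e:sdfilter}, and
\item[(ii)] $s_i(s_i-s_j)\ge0$ for all $i\in J$ and $j\notin J$.
\end{enumerate}
If $\beta\ge1$, solutions generically converge to such an equilibrium.
\end{proposition}

Condition (ii) says that the positively correlated components use leading canonical directions, and so do the negatively correlated ones. Ties may be broken in any way. The collapsed state $J=\emptyset$ satisfies both conditions, so it is stable at every teacher rate.

Although the linear picture does not depend on $\beta$, global convergence does.

\begin{proposition}[Sharpness]\label{p:sdcycle}
Let $0<\beta<1$ and $k\ge2$. For every sufficiently small $\lambda>0$, there is a distribution on $\{1,2,3\}^2$ with three distinct canonical correlations for which \eqref{e:sd} has a nonconstant periodic solution.
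\end{proposition}

These data satisfy all the assumptions of \citet{arbel}. Their convergence theorem thus extends to an EMA teacher precisely when $\beta\ge1$. For $\beta<1$, a strict Lyapunov function does not exist in general.

\textbf{Sketch of proofs.}
With an optimal predictor, the matrix $\dot WW^\top$ is symmetric whatever the teacher is. For any curve with this property, $\cS$ bounds the accumulated error $W^\top W-Z^\top Z$ by $\beta^{-2}$ times the available dissipation. This gives \eqref{e:sdlyap}. The linearization at an equilibrium is a second-order system with positive damping, so its stability is decided by $\nabla^2\cL$. On the periodic orbit, the two encoders chase each other's teachers around a canonical plane. Appendix~\ref{a:sd} has the full proofs.

\subsection{The threshold for the PEIRA covariances}

Set
\[
\eta^\star=\frac1\lambda-\lambda .
\]

\begin{proposition}[Convergence]\label{p:pconv}
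The equilibria of \eqref{e:peira} are the states $(W,T(W))$ with $W$ a critical point of $\cE$, that is, with $W$ canonical and
\begin{equation}\label{e:pfilter}
s_i>\lambda^2,\qquad m_i=\sqrt{s_i}-\lambda\qquad(i\in J).
\end{equation}
\begin{enumerate}
\item[(a)] If $\eta^\star<\eta\le\infty$, the solution from every admissible state converges in norm to an equilibrium.
\item[(b)] If $0<\eta\le\eta^\star$ and $k\ge2$, then for every data distribution there is an admissible state from which $W_t$ does not converge.
\end{enumerate}
\end{proposition}

Let $r_\lambda\ge1$ be the number of canonical correlations larger than $\lambda^2$, and let $r=\min(k,r_\lambda)$.

\begin{proposition}[Stability]\label{p:pstab}
The global minimizers of $\cE$ are the critical points whose eigenvalues $(s_i)_{i\in J}$ are $c_1,\dots,c_r$, and $\min\cE=-\frac12\sum_{i\le r}(\sqrt{c_i}-\lambda)^2$. All other equilibria are unstable for every $\eta\in(0,\infty]$.
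\begin{enumerate}
\item[(a)] If $\eta\ge\eta^\star$, all global minimizers are stable. If $\eta>\eta^\star$, solutions generically converge to one of them.
\item[(b)] If $\eta<\eta^\star$ and $k>r_\lambda$, no equilibrium is stable. Generically, $W_t$ has no limit and
\[
\limsup_{t\to\infty}\cE(W_t)>\min\cE .
\]
\end{enumerate}
\end{proposition}

The case $k>r_\lambda$ is the one suggested by \citet{arbel} for an unknown target dimension, where $k$ is large and $\lambda$ selects the rank. In that case $\eta^\star$ separates generic success from generic failure. The last inequality shows that the failure is more than a rotation of optimal features.

\textbf{Sketch of proofs.}
The estimate $\hat T_t$ is the mean of $T$ under an exponentially weighted distribution $\gamma_t$ of past encoders. Because $T$ is quadratic, one has the exact identity
\begin{equation}\label{e:memory}
\frac d{dt}\Big[\phi(\hat T)+\frac\eta2\int\|W-X\|^2\,d\gamma_t(X)\Big]
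=-\frac\eta2\int\big\langle W-X,(\sG_{\hat T}+\eta)(W-X)\big\rangle\,d\gamma_t(X).
\end{equation}
It therefore suffices that $\eta$ exceed the negative curvature of the auxiliary loss, which is at most $\eta^\star$. That curvature is attained by rotating the leading feature towards an unused coordinate, and this rotation gives the negative results. Appendix~\ref{a:peira} has the full proofs.

\section{Conclusions}

The CCA description of self-distillation and PEIRA remains valid with repeated correlations and with moving averages, provided that $\beta\ge1$ and $\eta>1/\lambda-\lambda$ respectively. Neither condition can be weakened.

\textbf{Limitations.}
Like the theorems they extend, our results concern continuous-time population dynamics with unrestricted encoders. Genericity refers to the whole initial state, including the teacher or the covariance estimates. The threshold $\beta=1$ is optimal uniformly over the data and $\lambda$, and a smaller rate may suffice for a given problem. The periodic orbits we construct are unstable, so generic convergence for $\beta<1$ remains open.

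\textbf{Future work.}
Identity \eqref{e:memory} holds for any smooth function of quadratic statistics. It may therefore apply to other covariance-based objectives, and may help in analyzing the discrete stochastic algorithm.

\appendix

\section{Preliminaries on the two energies}

Write $M=W^\top W$. We use the identities $I-W^\top QW=\lambda(M+\lambda I)^{-1}$ and $W(M+\lambda I)=(N+\lambda I)W$. The operator $\sK X=\lambda^{-1}(N+\lambda I)X(M+\lambda I)$ is self-adjoint, and
\begin{equation}\label{e:metric}
\langle\sK X,X\rangle=\lambda^{-1}\|W^\top XW^\top\|^2+\|W^\top X\|^2+\|XW^\top\|^2+\lambda\|X\|^2 .
\end{equation}
By \eqref{e:aux}, $\nabla\cE=\sG_{T(W)}W=\lambda W-\lambda QWA(M+\lambda I)^{-1}$. Differentiating $\cL$ as well, we obtain
\begin{equation}\label{e:grads}
\tfrac12\nabla\cL=(N+\lambda I)^2W-\Sigma WA,\qquad \sK\nabla\cE=(N+\lambda I)^2W-WA .
\end{equation}
Both energies are real analytic. They are coercive, since $\cL\ge\|W\|^6/(3k^2)-\|W\|^4/2$ and $\cE\ge(\lambda\|W\|^2-k)/2$. Let $h(t)=t(t+\lambda)^2$, which is increasing and strictly convex on $[0,\infty)$.

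\begin{lemma}[Critical points]\label{l:crit}
The critical points of $\cL$ are the canonical encoders satisfying \eqref{e:sdfilter}. Those of $\cE$ are the canonical encoders satisfying \eqref{e:pfilter}, and at such points
\begin{equation}\label{e:Gcrit}
\Sigma=h(N),\qquad \sG_{T(W)}X=(N+\lambda I)X-QXA .
\end{equation}
\end{lemma}

\begin{proof}
Multiply the equations $\nabla\cL=0$ and $\sK\nabla\cE=0$ on the right by $W^\top$. This gives $h(N)=\Sigma^2$ in the first case and $h(N)=\Sigma$ in the second, whence \eqref{e:Gcrit}. In both cases $N$ is a function of $\Sigma$. The two matrices thus have a common orthonormal eigenbasis $(q_i)$, with eigenvalues $m_i$ for $N$ and $\sigma_i$ for $\Sigma$.

The vectors $\zeta_i=W^\top q_i/\sqrt{m_i}$, for $m_i>0$, are orthonormal, and $W=\sum\sqrt{m_i}\,q_i\zeta_i^\top$. By \eqref{e:grads}, $(m_i+\lambda)^2\zeta_i$ equals $\sigma_iA\zeta_i$ in the first case and $A\zeta_i$ in the second. So $A\zeta_i=s_i\zeta_i$ for some $s_i$, and $\sigma_i=m_is_i$. The equations reduce to $(m_i+\lambda)^2=m_is_i^2$ and $(m_i+\lambda)^2=s_i$, which are \eqref{e:sdfilter} and \eqref{e:pfilter}. As $A$ is compact and self-adjoint, the $\zeta_i$ extend to an eigenbasis. The converse follows by substitution.
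\end{proof}

We use the {\L}ojasiewicz--Simon inequality in the following form (\citealp{chill}; \citealp[Theorem 1]{feehan}). Let $F$ be analytic on a Hilbert space, with a Fredholm Hessian at a critical point $W^\star$. Then there are $C$ and $\theta\in[\frac12,1)$ such that, near $W^\star$,
\begin{equation}\label{e:LS}
|F(W)-F(W^\star)|^\theta\le C\|\nabla F(W)\| .
\end{equation}

\begin{lemma}[Compactness]\label{l:ps}
Let $F\in\{\cL,\cE\}$. Every bounded sequence with $\nabla F(W_n)\to0$ has a convergent subsequence, and \eqref{e:LS} holds near every critical point.
\end{lemma}

\begin{proof}
By \eqref{e:grads}, $W_n=B_nW_nA+o(1)$ for a bounded sequence of $k\times k$ matrices $B_n$. The map $X\mapsto XA$ is compact, which proves the first claim.

Differentiating the $k\times k$ coefficients in a gradient produces operators of finite rank. At a critical point, $\nabla^2\cL$ is therefore a compact perturbation of $X\mapsto2(N+\lambda I)^2X$. By \eqref{e:Gcrit}, $\nabla^2\cE$ is a compact perturbation of $X\mapsto(N+\lambda I)X$. Both maps are invertible, so both Hessians are Fredholm.
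\end{proof}

\section{General proof strategy}\label{a:tools}

Each system is handled in the same way. We find a decreasing quantity that is close to $\cL$ or $\cE$, deduce convergence from Lemma~\ref{l:conv}, and exclude unstable limits with Lemma~\ref{l:avoid}.

\subsection{Convergence to critical points}

\begin{lemma}\label{l:conv}
Let $F\in\{\cL,\cE\}$ and let $(W_t)_{t\ge0}$ be a bounded $C^1$ curve. Suppose that a $C^1$ function $\ell(t)$, a bounded continuous function $g(t)\ge0$ and a constant $C$ satisfy
\[
\dot\ell\le-g^2/C,\qquad \|\dot W\|+\|\nabla F(W)\|\le Cg,\qquad |\ell-F(W)|\le Cg^2 .
\]
Then $W_t$ converges to a critical point of $F$.
\end{lemma}

\begin{proof}
The function $\ell$ is bounded below, so it decreases to a limit $\ell_\infty$, and $\int g^2<\infty$. Choose $t_n\to\infty$ with $g(t_n)\to0$. By Lemma~\ref{l:ps} we may assume that $W_{t_n}$ converges to a critical point $W^\star$. Then $F(W^\star)=\ell_\infty$. If $\ell$ reaches $\ell_\infty$, then $g$ vanishes from that time on and $W_t$ is eventually constant.

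Otherwise, take a ball around $W^\star$ on which \eqref{e:LS} holds. While $W_t$ is in this ball,
\[
(\ell-\ell_\infty)^\theta\le|F(W)-F(W^\star)|^\theta+(Cg^2)^\theta\le C'g,
\]
because $2\theta\ge1$ and $g$ is bounded. Hence $\|\dot W\|\le-C''\frac d{dt}(\ell-\ell_\infty)^{1-\theta}$. The length travelled between time $t_n$ and the next exit from the ball is at most $C''(\ell(t_n)-\ell_\infty)^{1-\theta}$, which tends to $0$. For large $n$ there is thus no exit. The curve has finite length and converges to $W^\star$.
\end{proof}

\subsection{Avoidance of unstable equilibria}

A $C^1$ hypersurface is the zero set of a $C^1$ function $f$ on an open set where $df\ne0$. Let $(e_n)$ be an eigenbasis of the covariance of a nondegenerate Gaussian measure. The hypersurface is the union of the sets $\{f=0,\ \partial_{e_n}f\ne0\}$, and the $n$th set meets each line parallel to $e_n$ in countably many points. By Fubini's theorem, thin sets are null.

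We use the center-stable manifold theorem in the following form (\citealp[Section 5]{hps}; \citealp[Theorem III.7]{shub}). Let $\Psi$ be a smooth local diffeomorphism of a Hilbert space that fixes $z^\star$. Suppose that the spectrum of $D\Psi(z^\star)$ outside the closed unit disc is finite and nonempty. Then $z^\star$ has an open neighborhood $B$ such that the points whose forward orbits stay in $B$ lie in a $C^1$ submanifold of positive codimension.

The group $O(k)$ acts isometrically on states by rotating the features, and both flows commute with this action.

\begin{lemma}\label{l:avoid}
For either system and any rate, the following sets of initial states are thin:
\begin{enumerate}
\item[(a)] those whose solution converges to an unstable equilibrium;
\item[(b)] those whose solution approaches the $O(k)$-orbit $\cO$ of a given unstable equilibrium $z^\star$.
\end{enumerate}
\end{lemma}

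\begin{proof}
Up to a compact operator, the Jacobian at an equilibrium is
\[
(X,Y)\mapsto\big(-(P^\top P+\lambda I)X,\ \beta(X-Y)\big)\quad\text{or}\quad(X,Y)\mapsto\big(-(N+\lambda I)X,\ -\eta Y\big).
\]
For infinite rates only the first component is present. These maps have finite negative spectrum. The spectrum of the Jacobian in the right half-plane therefore consists of finitely many eigenvalues. So the theorem above applies to the time-one map $\Psi$ at each unstable equilibrium.

(a) By separability, countably many neighborhoods $B$ cover all unstable equilibria. If $z_t$ converges to such an equilibrium, some $\Psi^n(z_0)$ lies in one of the corresponding submanifolds. The preimage of each submanifold under the local diffeomorphism $\Psi^n$ is thin.

(b) Let $\mathcal N$ be the affine normal space to $\cO$ at $z^\star$. For $z$ near $z^\star$, choose smoothly a rotation that sends the point of $\cO$ nearest to $z$ onto $z^\star$, taking the identity when that point is $z^\star$. Let $\pi(z)\in\mathcal N$ be the image of $z$ under this rotation. Then $\|\pi(z)-z^\star\|=\dist(z,\cO)$, and $D\pi(z^\star)$ is the orthogonal projection. In particular $\pi$ is a submersion near $z^\star$.

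The map $D\Psi(z^\star)$ is the identity on the tangent space of $\cO$. The derivative of $\tilde\Psi=\pi\circ\Psi|_{\mathcal N}$ is the induced map on the quotient. It is therefore invertible and has the same spectrum outside the unit disc, so the theorem applies to $\tilde\Psi$.

Suppose $\dist(z_t,\cO)\to0$. Take $n$ large, and $O$ in a countable dense subset of $O(k)$ with $Oz_n$ near $z^\star$. By equivariance and induction, $\tilde\Psi^j(\pi(Oz_n))$ is a rotation of $z_{n+j}$ at distance $\dist(z_{n+j},\cO)$ from $z^\star$. Hence $\pi(Oz_n)$ lies in the submanifold given by the theorem. Its preimages under the countably many submersions $\pi\circ O\circ\Psi^n$ are thin.
\end{proof}

\section{Proofs for the self-distillation dynamics}\label{a:sd}

Put $D=W-Z$ and $\Delta=W^\top W-Z^\top Z$. Since $ZA-PW=\lambda ZA(M+\lambda I)^{-1}$, the student equation reads $\dot W=\lambda QWAZ^\top ZA(M+\lambda I)^{-1}-\lambda W$. By \eqref{e:grads}, this is
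\begin{equation}\label{e:sdK}
\sK\dot W=-\tfrac12\nabla\cL(W)-WA\Delta A .
\end{equation}
At an equilibrium $Z=W$, so Lemma~\ref{l:crit} gives the description \eqref{e:sdfilter}.

\subsection{Proof of Proposition~\ref{p:sdconv} on convergence}

Let $1\le\beta<\infty$, and let a prime denote $\beta^{-1}\frac d{dt}$. Set $X=W'$ and $H=XW^\top$, so that $Z'=D$ and $D'=X-D$. From $ZAW^\top=P(N+\lambda I)$ we get $\dot WW^\top=\lambda(P^\top P-N)$. Thus \emph{$H$ is symmetric}, and consequently
\begin{equation}\label{e:horizontal}
N'=2H,\qquad \tfrac12\|M'\|^2=\|W^\top X\|^2+\|H\|^2 .
\end{equation}
Define
\[
\mathcal D=\|W^\top X\|^2+\|H\|^2+\tfrac2\lambda\|W^\top H\|^2+\tfrac{3\lambda}2\|X\|^2 .
\]

\textbf{Variation of $\cL$.}
By \eqref{e:sdK}, $\dot\cL=-2\langle\sK\dot W,\dot W\rangle-\langle A\Delta A,\dot M\rangle$. As $A$ is a contraction, $|\langle A\Delta A,\dot M\rangle|\le\frac12\|\Delta\|^2+\frac12\|\dot M\|^2$. With \eqref{e:metric} and \eqref{e:horizontal}, this gives
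\begin{equation}\label{e:step1}
\dot\cL\le-\beta^2\mathcal D-\tfrac\lambda2\|\dot W\|^2+\tfrac12\|\Delta\|^2 .
\end{equation}

\textbf{Variation of $\cS$.}
Let $\bar N=ZZ^\top$, $E=N-\bar N$ and $Y=\frac12(WD^\top+DW^\top)$. Then
\[
DD^\top=2Y-E,\qquad \bar N'=2Y-2DD^\top,\qquad E'=2(H+Y-E).
\]
Expanding the norms gives $\|\Delta\|^2=\|N\|^2+\|\bar N\|^2-2\|WZ^\top\|^2$ and $\|W^\top D\|^2-\|WD^\top\|^2=\langle N,\bar N\rangle-\|WZ^\top\|^2$. Hence
\[
\tfrac12\|\Delta\|^2=\|W^\top D\|^2-\|WD^\top\|^2+\tfrac12\|E\|^2\le\|W^\top D\|^2-\|Y\|^2+\tfrac12\|E\|^2 .
\]
We now differentiate the three terms of $\cS$. Using $\|W^\top D\|^2=\langle N,DD^\top\rangle$ and $2\langle a,b-a\rangle\le\|b\|^2-\|a\|^2$,
\begin{align*}
\big(\|W^\top D\|^2\big)'&\le2\langle H,2Y-E\rangle+\|W^\top X\|^2-\|W^\top D\|^2,\\
\big(\tfrac12\|E\|^2\big)'&=2\langle E,H+Y\rangle-2\|E\|^2,\\
\big(\tfrac{3\lambda}2\|D\|^2\big)'&\le\tfrac{3\lambda}2\big(\|X\|^2-\|D\|^2\big).
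\end{align*}
Adding these to the bound on $\frac12\|\Delta\|^2$ yields
\[
\cS'+\tfrac12\|\Delta\|^2\le\|W^\top X\|^2+\tfrac{3\lambda}2\big(\|X\|^2-\|D\|^2\big)+4\langle H,Y\rangle-\|Y\|^2+2\langle E,Y\rangle-\tfrac32\|E\|^2 .
\]
Since $H$ is symmetric, $\langle H,Y\rangle=\langle W^\top H,D^\top\rangle$. Young's inequality gives
\begin{gather*}
2\langle E,Y\rangle\le\tfrac32\|E\|^2+\tfrac23\|Y\|^2,\qquad
\langle H,Y\rangle\le\|H\|^2+\tfrac14\|Y\|^2,\\
3\langle H,Y\rangle\le\tfrac2\lambda\|W^\top H\|^2+\tfrac{9\lambda}8\|D\|^2 .
\end{gather*}
As $\frac23+\frac14<1$, we conclude that
\begin{equation}\label{e:step2}
\cS'+\tfrac12\|\Delta\|^2\le\mathcal D-\tfrac{3\lambda}8\|D\|^2 .
\end{equation}
Adding \eqref{e:step1} and \eqref{e:step2} proves \eqref{e:sdlyap}, because $(1-\beta^2)\mathcal D\le0$. For $\beta=\infty$ we have $D=0$, and \eqref{e:sdlyap} follows from $\dot\cL=-2\langle\sK\dot W,\dot W\rangle$.

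\textbf{Convergence.}
The function $\ell=\cL+\cS/\beta$ is coercive on the state space, so solutions are bounded. The vector field is bounded on bounded sets, so they exist for all $t\ge0$. Let $g^2=\|\dot W\|^2+\|D\|^2$. By \eqref{e:sdK}, $\|\nabla\cL\|\le Cg$, and clearly $0\le\cS\le C\|D\|^2$. Lemma~\ref{l:conv} shows that $W_t$ converges to a critical point of $\cL$. Its moving average $Z_t$ has the same limit. \qed

\subsection{Proof of Proposition~\ref{p:sdstab} on stability}

Fix an equilibrium. Set $m_j=0$ for $j\notin J$, and $n_j=m_j+\lambda$ for all $j$. For $i\in J$ we have $n_i=|s_i|\sqrt{m_i}$. Given a perturbation $X$, let $\delta=W^\top X+X^\top W$, with entries $\delta_{ij}$ in the basis $(\zeta_j)$. Define the self-adjoint operators $\sL=\frac12\nabla^2\cL(W)$ and $\sB X=WA\delta A$.

\textbf{The Hessian.}
Up to a constant, $\cL=\Tr(\frac13M^3+\lambda M^2+\lambda^2M)-\frac12\Tr(MAMA)$. Its derivative in $M$ is $(M+\lambda I)^2-AMA$. This operator vanishes on $\zeta_i$ for $i\in J$ and equals $\lambda^2$ on the other basis vectors. Replacing $W$ by $W+tX$ changes $M$ to $M+t\delta+t^2X^\top X$. Therefore
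\[
\langle\sL X,X\rangle=\lambda^2\sum_{j\notin J}\|X\zeta_j\|^2+\frac12\sum_{i,j}(n_i+n_j-s_is_j)\delta_{ij}^2,\qquad
\langle\sB X,X\rangle=\frac12\sum_{i,j}s_is_j\delta_{ij}^2 .
\]
In particular, $\sL+\sB\succeq0$.

Let $x_{ij}=q_i^\top X\zeta_j$, and let $\Pi$ be the projection onto $\ker N$. For $i\in J$ and $j\notin J$ we have $\delta_{ij}=\sqrt{m_i}\,x_{ij}$ and $\lambda^2+m_i(n_i+\lambda)=n_i^2=m_is_i^2$. If $i,j\notin J$, then $\delta_{ij}=0$. Hence
\[
\langle\sL X,X\rangle=\frac12\sum_{i,j\in J}(n_i+n_j-s_is_j)\delta_{ij}^2+\sum_{i\in J,\,j\notin J}m_is_i(s_i-s_j)x_{ij}^2+\lambda^2\sum_{j\notin J}\|\Pi X\zeta_j\|^2 .
\]
Condition (i) is equivalent to $2n_i\ge s_i^2$ for all $i\in J$. It implies $n_i+n_j\ge s_is_j$ on $J$, so (i) and (ii) give $\sL\succeq0$. If (i) fails at $i$, take $X=q_i\zeta_i^\top$. If (ii) fails at $(i,j)$, take $X=q_i\zeta_j^\top$. In either case the corresponding coordinate enters the quadratic forms only through its own square. So $X$ is a common eigenvector of $\sK$, $\sB$ and $\sL$, with a negative eigenvalue for $\sL$.

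\textbf{The linearized system.}
By \eqref{e:sdK}, perturbations $(X,Y)$ of $(W,Z)$ obey $\sK\dot X=-\sL X-\sB(X-Y)$ and $\dot Y=\beta(X-Y)$. An eigenvector with eigenvalue $\mu$ has $X=(1+\mu/\beta)Y$. So $\mu$ is an eigenvalue if and only if some complex $Y\ne0$ satisfies
\[
\big[\mu^2\sK+\mu(\beta\sK+\sL+\sB)+\beta\sL\big]Y=0 .
\]
If $\sL\succeq0$, the Hermitian product with $Y$ is a quadratic equation in $\mu$ with nonnegative coefficients and positive leading coefficient. Thus $\operatorname{Re}\mu\le0$. If (i) or (ii) fails, the common eigenvector gives a quadratic with negative constant term, which has a positive root.

For $\beta=\infty$ the equation is $(\mu\sK+\sL)X=0$, with the same conclusions. The generic statement follows from Proposition~\ref{p:sdconv} and Lemma~\ref{l:avoid}(a). \qed

\subsection{Proof of Proposition~\ref{p:sdcycle} on periodic orbits}

We find an explicit orbit for a repeated correlation, and then show that it survives when the correlations are separated.

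\textbf{An invariant subsystem.}
Fix $a$ with $\sqrt\beta<a<\min(1,2\sqrt\beta)$. Let $(1,\psi_1,\psi_2)$ be an orthonormal basis for the uniform measure on $\{1,2,3\}$, and put $\psi=(\psi_1,\psi_2)^\top$. For $C=\operatorname{diag}(a,a')$, let
\[
\mathbb P(x,y)=\tfrac19\big(1+\psi(x)^\top C\psi(y)\big).
\]
For $a'=a$ this equals $\frac19(1-a+3a\mathbf 1_{x=y})>0$. So for $a'$ near $a$ it is a distribution with uniform marginals and canonical correlations $1,a,a'$.

Let the first two rows of $W$ be $(f_1^\top\psi,0)$ and $(0,f_2^\top\psi)$, with $f_1,f_2\in\R^2$, and let the other rows vanish. Take $Z$ of the same form, with vectors $z_1,z_2$. Then $N$ is diagonal, and the only nonzero entries of $P$ are $P_{21}=p_1$ and $P_{12}=p_2$. This form is preserved by \eqref{e:sd}. With $j'=3-j$, the equations are
\begin{equation}\label{e:sub}
\dot f_j=p_jCz_{j'}-(p_j^2+\lambda)f_j,\qquad p_j=\frac{f_j^\top Cz_{j'}}{|f_j|^2+\lambda},\qquad \dot z_j=\beta(f_j-z_j).
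\end{equation}

\textbf{An explicit orbit.}
Let $a'=a$ and identify $\R^2$ with $\mathbb C$. Write $f_j=\rho_je^{\ii\theta_j}$ and $az_{j'}=(\kappa_j+\ii\tau_j)e^{\ii\theta_j}$. The student equations become
\begin{equation}\label{e:polar}
\frac{\dot\rho_j}{\rho_j}=\lambda\Big(\frac{\kappa_j^2}{(\rho_j^2+\lambda)^2}-1\Big),\qquad \dot\theta_j=\frac{\kappa_j\tau_j}{\rho_j^2+\lambda}.
\end{equation}
Consider the equation $b(b+\beta)^2=a^2\beta(b-\lambda)$. At $\lambda=0$ it has the simple root $b_0=a\sqrt\beta-\beta$, which lies in $(0,\beta)$. For small $\lambda>0$ it thus has a root $b\in(\lambda,\beta)$ that tends to $b_0$ as $\lambda\to0$. Set $m=b-\lambda$, $\nu=\sqrt{\beta b}$, and
\[
f_1=\sqrt m\,e^{\ii\nu t},\qquad f_2=\ii f_1,\qquad z_j=\frac{\beta f_j}{\beta+\ii\nu}.
\]
The teacher equations hold. Moreover $(b+\ii\nu)(\beta+\ii\nu)=\ii\nu(b+\beta)=\ii a\beta\sqrt m$, so $\kappa_j+\ii\tau_j=\pm(b+\ii\nu)$. Hence \eqref{e:polar} holds, and this is a periodic solution.

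\textbf{Persistence.}
Perturb the solution by multiplying $f_j$ by $1+\alpha_j+\ii\vartheta_j$ and $z_{j'}$ by $1+u_j+\ii v_j$. The linearized system has constant coefficients in these variables, so its eigenvalues are the Floquet exponents. The sum ($\sigma=1$) and the difference ($\sigma=-1$) over $j$ decouple, and each satisfies
\begin{align*}
\dot\alpha&=2\lambda\Big[u-\frac\nu b(v-\vartheta)-\frac{2m}b\alpha\Big],\\
\dot\vartheta&=2\nu u+(b-\beta)(v-\vartheta)-\frac{2\nu m}b\alpha,\\
\dot u+\ii\dot v&=(\beta+\ii\nu)\big(\sigma(\alpha+\ii\vartheta)-u-\ii v\big).
\end{align*}
For $\sigma=1$, the right sides depend only on $(\alpha,u,v-\vartheta)$. We pass to these three variables, which removes one zero exponent, that of time translation. We claim that for small $\lambda>0$ no remaining exponent lies on the imaginary axis.

At $\lambda=0$ the row of $\alpha$ vanishes. The block of the other variables has characteristic polynomial
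\[
\mu^2+(b+\beta)\mu+4\beta b\quad(\sigma=1),\qquad(\mu+b+\beta)\big(\mu^2-2\beta(\beta-b)\big)\quad(\sigma=-1).
\]
Since $0<b_0<\beta$, neither has a root on the imaginary axis. For small $\lambda$, each system thus has exactly one exponent near that axis, and this exponent is real. It remains to show that it is nonzero.

Consider a stationary vector. As the blocks above are invertible, their equations determine the other variables from $\alpha$. In the limit $\lambda\to0$ they give
\[
u=\alpha,\quad v-\vartheta=0\quad(\sigma=1),\qquad\quad u=-\alpha,\quad\vartheta=-v=\frac{2\nu\alpha}{\beta-b}\quad(\sigma=-1).
\]
The bracket in the equation for $\alpha$ then equals $(-1+o(1))\alpha$ for $\sigma=1$, and $\big(\frac{\beta+3b}{\beta-b}+o(1)\big)\alpha$ for $\sigma=-1$. For small $\lambda>0$ this forces $\alpha=0$, so the vector is zero. The claim follows.

Hence $1$ is a simple Floquet multiplier of \eqref{e:sub}. By the implicit function theorem applied to a Poincar\'e map, a nearby periodic orbit exists for all $a'$ close to $a$. Any such $a'\ne a$ gives distinct canonical correlations. \qed

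\section{Proofs for the PEIRA dynamics}\label{a:peira}

At an equilibrium $\hat T=T(W)$ and $\nabla\cE(W)=0$, so Lemma~\ref{l:crit} gives the description \eqref{e:pfilter}. The next lemma holds at every finite rate.

\begin{lemma}[Curvature and boundedness]\label{l:curv}
For admissible $\hat T$ we have $\sG_{\hat T}\succeq-\eta^\star$. Solutions from admissible states exist for all $t\ge0$, are bounded, and satisfy
\begin{equation}\label{e:scale}
\frac d{dt}\Big[\frac12\|W\|^2-\frac1\eta\Tr(\hat\Sigma\hat Q)\Big]=\lambda\Tr(\hat Q\hat\Sigma\hat Q)-\lambda\|W\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\hat Q\hat\Sigma\hat Q\succeq-\hat Q\hat N\hat Q=\lambda\hat Q^2-\hat Q$ and $XAX^\top\preceq XX^\top$. Therefore
\[
\langle X,\sG_{\hat T}X\rangle\ge\big\langle X,(\lambda\hat Q^2-2\hat Q+\lambda I)X\big\rangle=\lambda\|(\hat Q-\lambda^{-1}I)X\|^2-\eta^\star\|X\|^2 .
\]
Next,
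\begin{align*}
\tfrac d{dt}\tfrac12\|W\|^2&=\Tr(\hat Q\Sigma)-\Tr(\hat Q\hat\Sigma\hat QN)-\lambda\|W\|^2,\\
\tfrac1\eta\tfrac d{dt}\Tr(\hat\Sigma\hat Q)&=\Tr\big(\hat Q(\Sigma-\hat\Sigma)\big)-\Tr\big(\hat Q\hat\Sigma\hat Q(N-\hat N)\big).
\end{align*}
Subtracting and using $\hat Q\hat N=I-\lambda\hat Q$ gives \eqref{e:scale}. Admissibility implies $|\Tr(\hat\Sigma\hat Q)|\le k$ and $\lambda\Tr(\hat Q\hat\Sigma\hat Q)\le k$. The bracket $B$ in \eqref{e:scale} thus obeys $\dot B\le k+2\lambda k/\eta-2\lambda B$. So $W$ is bounded, and so is the moving average $\hat T$. Global existence follows.
\end{proof}

\subsection{Proof of Proposition~\ref{p:pconv}(a) on convergence}

For $\eta=\infty$, apply Lemma~\ref{l:conv} with $\ell=\cE(W)$ and $g=\|\nabla\cE(W)\|$. Now let $\eta^\star<\eta<\infty$.

\textbf{The distribution of past encoders.}
The matrices $\frac12(\hat N_0\pm\hat\Sigma_0)$ are positive semidefinite, so they can be written as $\frac1k\sum_{i=1}^kv_i^\pm(v_i^\pm)^\top$. Let $\gamma_0$ give mass $1/k$ to each encoder $v_i^+(\zeta^+)^\top+v_i^-(\zeta^-)^\top$. Then $\int T\,d\gamma_0=\hat T_0$. The probability measures
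\[
\gamma_t=e^{-\eta t}\gamma_0+\int_0^t\eta e^{-\eta(t-s)}\delta_{W_s}\,ds
\]
satisfy $\int T\,d\gamma_t=\hat T_t$, and their supports lie in a fixed bounded set.

\textbf{Dissipation.}
Write $\sG=\sG_{\hat T}$ and $R=\int\|W-X\|^2d\gamma_t(X)$. By \eqref{e:aux} and \eqref{e:peira},
\begin{align*}
\tfrac d{dt}\phi(\hat T)&=\frac\eta2\int\big(\langle W,\sG W\rangle-\langle X,\sG X\rangle\big)\,d\gamma_t\\
&=\eta\int\langle\sG W,W-X\rangle\,d\gamma_t-\frac\eta2\int\langle W-X,\sG(W-X)\rangle\,d\gamma_t,\\
\dot R&=-2\int\langle\sG W,W-X\rangle\,d\gamma_t-\eta R .
\end{align*}
This proves \eqref{e:memory}. By Lemma~\ref{l:curv}, the function $\Lambda=\phi(\hat T)+\frac\eta2R$ satisfies $\dot\Lambda\le-\frac\eta2(\eta-\eta^\star)R$.

\textbf{Convergence.}
Below, $C$ denotes constants independent of $t$. As $T$ is Lipschitz on bounded sets, $\|\hat T-T(W)\|\le C\sqrt R$. Hence
\[
\|\dot W+\nabla\cE(W)\|\le C\sqrt R,\qquad \tfrac d{dt}\cE(W)\le-\tfrac12\|\nabla\cE(W)\|^2+CR .
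\]
Let $g^2=R+\|\nabla\cE(W)\|^2$ and $\ell=(1-\varepsilon)\Lambda+\varepsilon\cE(W)$. For small $\varepsilon>0$, the first two hypotheses of Lemma~\ref{l:conv} hold.

For the third, expand $\phi$ at $T(W)$ and write $\sG_0=\sG_{T(W)}$. By \eqref{e:aux},
\begin{align*}
\phi(\hat T)-\cE(W)&=\frac12\int\big(\langle X,\sG_0X\rangle-\langle W,\sG_0W\rangle\big)\,d\gamma_t+O(R)\\
&=\int\langle\nabla\cE(W),X-W\rangle\,d\gamma_t+O(R)=O(g^2).
\end{align*}
So $W_t$ converges to a critical point $W^\star$, and then $\hat T_t\to T(W^\star)$. \qed

\subsection{Proof of Proposition~\ref{p:pconv}(b) on non-convergence}

Take $W=w(\zeta^+)^\top$ and $\hat\Sigma=\hat N\succeq0$, with $w$ and $\hat N$ supported on the first two feature coordinates. These states are admissible and form an invariant set. On it, viewing $w$ in $\R^2$,
\[
\dot w=\Gamma w,\qquad \Gamma=\lambda(\hat Q^2-I),\qquad \dot{\hat N}=\eta(ww^\top-\hat N).
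\]
Let $\chi=\det(w,\hat Nw)$, and start from a state with $\chi\ne0$. Since $\Gamma$ commutes with $\hat N$,
\begin{equation}\label{e:chi}
\dot\chi=(\Tr\Gamma-\eta)\chi .
\end{equation}
So neither $\chi$ nor $w$ ever vanishes.

Suppose that $w_t\to w_\infty$. Then $\hat N_t\to w_\infty w_\infty^\top$ and $\chi\to0$. If $w_\infty=0$, then $\Gamma\to\eta^\star I$ and $|w|$ is eventually increasing, which is impossible. So $w_\infty\ne0$.

Write $w=|w|e$ with $e=(\cos\theta,\sin\theta)$ and $\theta$ continuous, and let $u=(-\sin\theta,\cos\theta)$. By the Cayley--Hamilton theorem,
\[
|w|^2\dot\theta=\lambda\det(w,\hat Q^2w)=\lambda\Tr\hat Q\,\det(w,\hat Qw)=-\lambda\Tr\hat Q\,\det\hat Q\;\chi .
\]
Thus $\theta$ is monotone. It converges because $e$ does, so $\int_0^\infty|\dot\theta|<\infty$.

The function $n=u^\top\hat Nu\ge0$ satisfies $\dot n=-\eta n-2\dot\theta\,e^\top\hat Nu$. Hence $\int_0^\infty n<\infty$. Convexity of $t\mapsto\lambda(t+\lambda)^{-2}$ gives $\Gamma\succeq\eta^\star I-2\lambda^{-2}\hat N$. Therefore
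\[
\Tr\Gamma=e^\top\Gamma e+u^\top\Gamma u\ge\tfrac d{dt}\log|w|+\eta^\star-2\lambda^{-2}n .
\]
As $\eta\le\eta^\star$, equation \eqref{e:chi} yields $\frac d{dt}\log(|\chi|/|w|)\ge-2\lambda^{-2}n$. So $|\chi|/|w|$ stays bounded away from $0$. This contradicts $\chi\to0$ and $w_\infty\ne0$. \qed

\subsection{Proof of Proposition~\ref{p:pstab} on stability}

\textbf{Global minimizers.}
From any point, the gradient flow decreases $\cE$ and converges to a critical point. The infimum of $\cE$ is thus its infimum over critical points. By \eqref{e:pfilter}, a critical point has value $-\frac12\sum_{i\in J}(\sqrt{s_i}-\lambda)^2$. This is smallest exactly when $(s_i)_{i\in J}$ lists $c_1,\dots,c_r$.

\textbf{The linearized system.}
At an equilibrium, let $\sT$ be the derivative of $T$ and let $\sG=\sG_{T(W)}$. Then $\nabla^2\cE=\sG+\sT^*(\nabla^2\phi)\sT$. By \eqref{e:aux}, perturbations $(X,Y)$ of $(W,\hat T)$ obey
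\[
\dot X=-\sG X-\sT^*(\nabla^2\phi)Y,\qquad \dot Y=\eta(\sT X-Y).
\]
Eliminating $Y$, we see that $\mu\ne-\eta$ is an eigenvalue if and only if some complex $X\ne0$ satisfies
\begin{equation}\label{e:pencil}
\big[\mu^2+\mu(\eta+\sG)+\eta\nabla^2\cE\big]X=0 .
\end{equation}

\textbf{Non-minimizers.}
At a critical point that is not a minimizer, there is an index $j\notin J$ such that either $s_j>s_i$ for some $i\in J$, or $s_j>\lambda^2$ and $|J|<k$. In both cases $N+\lambda I$ has an eigenvector $q$ whose eigenvalue $n$ satisfies $n^2<s_j$. For $X=q\zeta_j^\top$ we have $\sT X=0$, and \eqref{e:Gcrit} gives $\sG X=(n-s_j/n)X$. So $s_j/n-n>0$ is an eigenvalue for every $\eta\in(0,\infty]$.

\textbf{Part (a).}
At a minimizer $\nabla^2\cE\succeq0$, which gives stability for $\eta=\infty$. For $\eta^\star\le\eta<\infty$, Lemma~\ref{l:curv} gives $\eta+\sG\succeq0$. The Hermitian product of \eqref{e:pencil} with $X$ is then a quadratic with nonnegative coefficients, so $\operatorname{Re}\mu\le0$. Generic convergence follows from Proposition~\ref{p:pconv}(a) and Lemma~\ref{l:avoid}(a).

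\textbf{Part (b): instability.}
Let $k>r_\lambda$ and $\eta<\eta^\star$. A minimizer has an index $i\in J$ with $s_i=1$, and there is a unit vector $q\in\ker N$. The direction $X=q\zeta_i^\top$ is a multiple of $(qq_i^\top-q_iq^\top)W$. It is thus tangent to an orbit of minimizers, and $\nabla^2\cE\,X=0$. By \eqref{e:Gcrit}, $\sG X=-\eta^\star X$. So $\mu=\eta^\star-\eta>0$ solves \eqref{e:pencil}, and every equilibrium is unstable.

If $W_t$ converges, the whole state converges to an equilibrium. By Lemma~\ref{l:avoid}(a), this happens only from a thin set.

\textbf{Part (b): the value of the objective.}
Since $k>r_\lambda$, all minimizers have the same $W^\top W$. The corresponding equilibria thus form one $O(k)$-orbit $\cO$. By Lemma~\ref{l:avoid}(b), it suffices to show that a solution with $\cE(W_t)\to\min\cE$ approaches $\cO$.

For such a solution $\nabla\cE(W_t)\to0$, because $W_t$ is bounded and $\nabla\cE$ is Lipschitz on bounded sets. By Lemma~\ref{l:ps}, the solution approaches its $\omega$-limit set $\Omega$, which is compact and invariant. Consider a complete trajectory in $\Omega$. Along it, $W_t$ is always a minimizer, $\|W_t\|$ is constant, and boundedness forces
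\[
\hat T_t=\int_0^\infty\eta e^{-\eta s}\,T(W_{t-s})\,ds .
\]

Let $v$ be a unit eigenvector of $\hat N_t$ with eigenvalue $n$. Average the spectral measures of the matrices $N_{t-s}$ at $v$, with weights $\eta e^{-\eta s}$. The result is a probability measure with mean $n$. Since $\Sigma_{t-s}=h(N_{t-s})$, Jensen's inequality gives $v^\top\hat\Sigma_tv\ge h(n)$. Equality requires $N_{t-s}v=nv$ for all $s\ge0$. Dividing by $(n+\lambda)^2$ and summing over an eigenbasis,
\[
\Tr(\hat Q\hat\Sigma\hat Q)\ge\Tr\hat N=\|W\|^2 .
\]
If equality holds, then $N_{t-s}=\hat N_t$ for all $s\ge0$. In that case $\hat T_t=T(W_t)$, and the state lies in $\cO$.

By \eqref{e:scale}, $\Tr(\hat\Sigma\hat Q)$ is therefore non-increasing along trajectories in $\Omega$, with negative derivative outside $\cO$. By LaSalle's principle, the $\alpha$- and $\omega$-limit sets of each such trajectory lie in $\cO$. But $\Tr(\hat\Sigma\hat Q)$ takes a single value on $\cO$. It is thus constant along the trajectory, which must lie in $\cO$. Hence $\Omega\subset\cO$. \qed

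\end{document}
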